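\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{{^c}D^\alpha_{0^+}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cp}{\mathcal{C}}

\begin{document}

\title[How many terminal times can one weight serve?]{Fractional calculus of variations: how many terminal times can one weight serve?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferreira showed that a weight which is singular at the terminal time gives the simplest fractional variational problem a solution with continuous Caputo derivative, for every order $0<\alpha<1$. We characterize the sets of terminal times for which a single positive integrable weight can do this. Their largest possible dimension is $\alpha$. For $\alpha\leq\frac12$ we also characterize the sets on which such a weight keeps the infimum positive. These are null sets, and their largest possible dimension is $2\alpha$.
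\end{abstract}

\maketitle

\section{Introduction}

Variational problems with fractional derivatives go back to Riewe \cite{Riewe}. The simplest of them, to minimize $\int_0^1(\D y)^2dt$ with $y(0)=0$ and $y(1)=1$, already differs from its classical model. For $\alpha<1$ it has no solution with continuous Caputo derivative \cite[Example 4.2]{Ferreira}, and larger spaces help only when $\alpha>\frac12$ (cf. \cite{Agrawal,Bourdin}).

Ferreira \cite{Ferreira} removed this restriction by inserting the weight $(1-t)^{\alpha-1}$, after which $y(t)=t^\alpha$ is a solution for every order. The weights $(1-t)^{\beta-1}$, $\beta>0$, were then studied by Bourdin and Ferreira \cite{BF}. Yusubov, Yusubov and Mahmudov \cite[Example 4.1]{YYM} showed that they give a solution with continuous Caputo derivative exactly when $\beta\leq\alpha$.

Each of these weights is tied to one terminal time. The classical Lagrangian $(y')^2$ works on every interval $[0,b]$, which matters as soon as one moves the end point or prescribes intermediate values. To see how much of this can be recovered, fix an arbitrary \emph{weight}, that is, a function $w\in L_1[0,1]$ with $w>0$ a.e., and consider for $0<b\leq1$ the problem
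\begin{equation}\label{prob}
\int_0^b w(t)(\D y(t))^2dt\rightarrow\min,\quad y(0)=0,\ y(b)=1,
\end{equation}
among continuous functions with continuous Caputo derivative. Integrability of $w$ is exactly what makes all these functionals finite. Denote the infimum by $m_w(b)$ and put
$$S(w)=\{b\in(0,1]:m_w(b)\text{ is attained}\},\quad P(w)=\{b\in(0,1]:m_w(b)>0\}.$$
Then $S(w)\subset P(w)$. Outside $P(w)$ the terminal condition can be met at arbitrarily small cost, so admitting discontinuous derivatives does not produce a solution there. For the power weights above and $\alpha<1$ one has $S(w)\subset\{1\}$, and also $P(w)\subset\{1\}$ if $\alpha\leq\frac12$. We determine how large these sets can be made.

For $0<\alpha<1$, a set lies in some $S(w)$ if and only if its closure is null and it is covered by countably many compact null sets whose gap lengths satisfy $\sum\ell_j^\alpha<\infty$ (Theorem \ref{thmS}). One weight then also serves all problems with finitely many constraints in that set and a potential with bounded continuous derivative. A similar obstruction applies to every $C^1$ Lagrangian with integrable local bounds (Theorem \ref{thmL}).

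For $\alpha>\frac12$ the constant weight has $P(w)=(0,1]$. For $\alpha\leq\frac12$ we describe exactly the sets that occur as $P(w)$ (Theorem \ref{thmP}). They are all null, so whatever the weight, the restriction $\alpha>\frac12$ returns at almost every terminal time. The packing dimensions of $S(w)$ and $P(w)$ are at most $\alpha$ and $2\alpha$, and both bounds are attained, even in Hausdorff dimension (Corollary \ref{cor} and Example \ref{exdim}).

Whether $m_w$ can be kept away from zero on a compact null set depends on the order of its gaps, and not only on their lengths $\ell_1\geq\ell_2\geq\cdots$. For $\alpha<\frac12$, this is possible for some ordering if and only if $\sum\ell_j^{2\alpha}<\infty$, and for every ordering if and only if $\sum\ell_j^\alpha/\sqrt j<\infty$. Theorem \ref{thmgaps} proves this and settles the order $\alpha=\frac12$ as well. When it is possible and the set contains $1$, there is a unique best weight of integral one (Theorem \ref{thmbest}). For the set $\{1\}$ it is Ferreira's, normalized.

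\begin{remark}
We know of no earlier study of $S(w)$ or $P(w)$, but several of our tools are classical. The condition $\sum\ell_j^\alpha<\infty$ defines the $\alpha$-Beurling--Carleson sets of function theory; see Ivrii and Nicolau \cite{IN}. In \cite[Section 5]{IN} a relative of our integral \eqref{Phi}, the Hardy norm of the derivative of a singular inner function, is estimated through gap lengths. Rearranging gaps goes back to Besicovitch and Taylor \cite{BT}. The duality between weights and measures in Theorem \ref{thmbest} is an instance of the factorization principle of Maurey \cite{Maurey}, and the series \eqref{RdF} is the device of Rubio de Francia \cite{RdF}. We prove directly what we need of these.
\end{remark}

Section \ref{sect2} fixes the notation. The results are stated and proved in Section \ref{sect3}, and Section \ref{sect4} contains examples, including those which attain the dimension bounds.

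\section{Fractional calculus and thin sets}\label{sect2}

Throughout, $0<\alpha<1$. For $\beta>0$ the Riemann--Liouville integrals are
$$I_{0^+}^\beta f(t)=\int_0^t\frac{(t-s)^{\beta-1}}{\Gamma(\beta)}f(s)ds,\quad I_{b^-}^\beta f(t)=\int_t^b\frac{(s-t)^{\beta-1}}{\Gamma(\beta)}f(s)ds,$$
and those of order zero are the identity. By Fubini's theorem each family is a semigroup in $\beta$, and $\int_0^bf\,I_{0^+}^\beta g\,dt=\int_0^bg\,I_{b^-}^\beta f\,dt$ when the double integral converges absolutely. For $b\leq1$ these operators are compact on $L_1[0,b]$ and on $L_2[0,b]$, with norm at most $1/\Gamma(\beta+1)$, being convolutions with an integrable kernel on a bounded interval.

The Caputo derivative is $\D y=\frac{d}{dt}I_{0^+}^{1-\alpha}(y-y(0))$, and the space used in \cite{Ferreira} is
$$\F_b=\{y:\ y,\D y\in C[0,b]\}.$$

\begin{proposition}[cf. {\cite[Section 2]{Ferreira}, \cite[Section 2.4]{Kilbas}}]\label{rep}
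A function $y$ belongs to $\F_b$ if and only if $y=y(0)+I_{0^+}^\alpha v$ with $v\in C[0,b]$. In that case $v=\D y$.
\end{proposition}

We write $|E|$ for Lebesgue measure and $d$ for distance, the distance to the empty set being infinite. For any real $\beta$, the symbol $x_+^\beta$ means $x^\beta$ if $x>0$ and $0$ otherwise. Unless stated otherwise, the constants implied by $\lesssim$ depend only on $\alpha$.

The \emph{gaps} of a compact set $K\subset[0,1]$ are the components $J$ of $(0,1)\setminus K$. For $0<\gamma<1$, $K$ is a \emph{$\gamma$-Beurling--Carleson set} if $|K|=0$ and $\sum_J|J|^\gamma<\infty$. The packing dimension $\dim_PE$ is the infimum of the numbers $s$ such that $E$ is covered by countably many sets of upper box dimension at most $s$. It is not smaller than the Hausdorff dimension \cite{Falconer}.

\begin{proposition}[cf. {\cite[Lemma 3.1]{IN}}]\label{BC}
A nonempty compact set $K\subset[0,1]$ is a $\gamma$-Beurling--Carleson set if and only if $d(\cdot,K)^{\gamma-1}\in L_1[0,1]$. Consequently, this class is closed under finite unions and compact subsets, and its members have upper box dimension at most $\gamma$.
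\end{proposition}

Indeed, the function is infinite on $K$ and its integral over a gap $J$ lies between $|J|^\gamma/\gamma$ and $2|J|^\gamma/\gamma$. If it is integrable, Chebyshev's inequality gives $|\{d(\cdot,K)\leq r\}|=O(r^{1-\gamma})$.

\section{Problem formulation and main results}\label{sect3}

Problem \eqref{prob} is always posed in $\F_b$. For a weight $w$ and $b\in[0,1]$ put
$$g_b(t)=\frac{(b-t)_+^{\alpha-1}}{w(t)},\qquad G_w(b)=\int_0^b\frac{(b-t)^{2\alpha-2}}{w(t)}dt\in[0,\infty].$$
By Fatou's lemma, $G_w$ is lower semicontinuous on $[0,1]$.

\begin{lemma}\label{value}
For $0<b\leq1$ we have $m_w(b)=\Gamma(\alpha)^2/G_w(b)$. Moreover, $b\in S(w)$ if and only if $g_b$ agrees a.e. on $[0,b]$ with a function in $C[0,b]$.
\end{lemma}

\begin{proof}
By Proposition \ref{rep} we are minimizing $\int_0^bwv^2$ over $v\in C[0,b]$ with $\int_0^bwg_bv=\Gamma(\alpha)$. The Cauchy--Schwarz inequality gives $m_w(b)\geq\Gamma(\alpha)^2/G_w(b)$. For $v_n=\min\{g_b,n\}$ we have
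$$\frac{\int_0^b wv_n^2}{\big(\int_0^b wg_bv_n\big)^2}\leq\frac1{\int_0^b wg_bv_n}\rightarrow\frac1{G_w(b)}.$$
Each $v_n$ is the a.e. limit of a uniformly bounded sequence of continuous functions, and $w$, $wg_b$ are integrable. This proves the opposite inequality.

If the infimum is attained, it is positive, and equality in the Cauchy--Schwarz inequality makes $v$ a nonzero multiple of $g_b$. Conversely, if $g_b$ is continuous, then $G_w(b)=\int_0^bwg_b^2<\infty$ and $v=\Gamma(\alpha)g_b/G_w(b)$ is a minimizer.
\end{proof}

\begin{lemma}\label{Kf}
For every nonnegative $f\in L_1[0,1]$,
$$K_f=\{b\in[0,1]:(b-t)^{\alpha-1}\leq f(t)\text{ for a.e. }t\in(0,b)\}$$
is an $\alpha$-Beurling--Carleson set.
\end{lemma}

\begin{proof}
The set is closed. Using a countable dense subset of it, we see that for a.e. $t$
$$f(t)\geq\sup_{b\in K_f}(b-t)_+^{\alpha-1}.$$
The right side is infinite at all points of $K_f$ except the countably many that are isolated from the right. Hence $|K_f|=0$. Every gap $J$, with at most one exception, has its right end point in $K_f$, and then $\int_Jf\geq|J|^\alpha/\alpha$.
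\end{proof}

We can now say at which terminal times one weight gives solutions in $\F_b$.

\begin{theorem}\label{thmS}
Let $0<\alpha<1$ and $E\subset(0,1]$. The following are equivalent.
\begin{enumerate}
\item[(i)] $E\subset S(w)$ for some weight $w$.
\item[(ii)] $|\overline E|=0$, and $E$ is covered by countably many $\alpha$-Beurling--Carleson sets.
\item[(iii)] There is a weight $w$ with the following property. Let $b_1<\dots<b_N=b$ be points of $E$, let $y_0,\dots,y_N\in\mathbb R$, and let $V(t,u)$ and $V_u(t,u)$ be continuous on $[0,1]\times\mathbb R$ with $V_u$ bounded. Then
$$\int_0^bw(t)\big[(\D y(t))^2+V(t,y(t))\big]dt\rightarrow\min,\quad y(0)=y_0,\ y(b_i)=y_i,$$
has a solution in $\F_b$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $E\neq\emptyset$. Clearly (iii) implies (i).

Suppose (i). By Lemma \ref{value}, $E\subset\bigcup_{n\geq1}K_{nw}$, and Lemma \ref{Kf} gives the covering. Furthermore, for $b\in E$ the function $1/w$ agrees a.e. on $[0,b]$ with a continuous function $z_b$ such that $z_b(b)=0$. If $b'<b$ is also in $E$, then $z_b=z_{b'}$ on $[0,b']$. So $z_b$ vanishes on $E\cap[0,b]$, and therefore on $\overline E\cap[0,b)$. As $z_b>0$ a.e., the latter set is null. Since $b\in E$ was arbitrary, (ii) follows.

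Suppose (ii) and put $F=\overline E$. By Proposition \ref{BC} there are nonempty $\alpha$-Beurling--Carleson sets $K_1\subset K_2\subset\dots\subset F$ which cover $E$. On $[0,1]\setminus F$ define
$$w_0(t)=1+\sum_{n\geq1}\Big[\big(d(t,K_n)^{\alpha-1}-M_n\big)_++\big(1-M_nd(t,F)\big)_+\Big],$$
where $M_n\geq n$ is so large that the $n$th term has integral at most $2^{-n}$. The sum is locally finite off $F$, so $w_0$ is continuous there. The second summands force $w_0(t)\to\infty$ as $d(t,F)\to0$. If $b\in K_m$, then each first summand with $n\geq m$, multiplied by $|b-t|^{1-\alpha}$, has lower limit at least $1$ as $t\to b$. Thus
\begin{equation}\label{blow}
|b-t|^{1-\alpha}w_0(t)\rightarrow\infty\quad\text{as }t\to b,\quad b\in E.
\end{equation}
Our weight is
\begin{equation}\label{RdF}
w=\sum_{j\geq0}I_{1^-}^{j\alpha/2}w_0\geq w_0\geq1.
\end{equation}
The series converges in $L_1$, and $I_{1^-}^{\alpha/2}w\leq w$. Splitting the integral at $s=t+\delta$, we deduce
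\begin{equation}\label{small}
I_{1^-}^\alpha w(t)\lesssim\delta^{\alpha/2}w(t)+\delta^{\alpha-1}\|w\|_1,\quad0<\delta\leq1.
\end{equation}
Hence $w^{-1}I_{1^-}^\alpha w$ is bounded and tends to $0$ as $d(t,F)\to0$.

If a kernel $\kappa$ is integrable and continuous on $(0,1]$ and $f\in L_1$, then $\int_t^1\kappa(s-t)f(s)ds$ is continuous at every point near which $f$ is bounded. To see this, split $f$ into a bounded part and a part vanishing near that point. Taking $\kappa(r)=\sum_{j\geq1}r^{j\alpha/2-1}/\Gamma(j\alpha/2)$, we find that $w$ is continuous off $F$. Likewise $I_{b^-}^\alpha(wh)$ is continuous off $F$ for bounded measurable $h$. Together with \eqref{blow} and \eqref{small}, this shows that for $b\in E$
\begin{equation}\label{cont}
g_b\in C[0,1],\qquad w^{-1}I_{b^-}^\alpha(wh)\in C[0,b],
\end{equation}
once both functions are defined to be zero on $F$.

Now take the data in (iii) and let $X=L_2([0,b],w\,dt)$. We minimize
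$$\int_0^bw\big[v^2+V(t,y_0+I_{0^+}^\alpha v)\big]dt,\quad v\in X,\quad\langle v,g_{b_i}\rangle_X=\Gamma(\alpha)(y_i-y_0).$$
The constraints can be met, since the $g_{b_i}$ have the distinct supports $[0,b_i]$ and so are linearly independent. The operator $I_{0^+}^\alpha$ is bounded on $X$, because $(I_{0^+}^\alpha v)^2\lesssim I_{0^+}^\alpha(v^2)$ and $w^{-1}I_{b^-}^\alpha w$ is bounded. As $V$ is Lipschitz in $u$, the functional is coercive.

Let $v_n\to v$ weakly in $X$. Since $w\geq1$, compactness on $L_2[0,b]$ gives $I_{0^+}^\alpha v_n\to I_{0^+}^\alpha v$ in measure. This sequence is bounded in $X$, so it converges in $L_1([0,b],w\,dt)$. The term with $V$ is therefore weakly sequentially continuous, and a minimizer $v\in X$ exists. With $h=V_u(\cdot,y_0+I_{0^+}^\alpha v)$, the multiplier rule reads
$$2v+w^{-1}I_{b^-}^\alpha(wh)=\sum_{i=1}^Nk_ig_{b_i}\quad\text{a.e.},\quad k_i\in\mathbb R.$$
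By \eqref{cont}, $v\in C[0,b]$. So $y=y_0+I_{0^+}^\alpha v\in\F_b$ is a solution.
\end{proof}

The obstruction is not caused by the product form of the integrand in \eqref{prob}. For a function $\Lambda(t,u,v)$ on $[0,1]\times\mathbb R^2$, measurable in $t$, write
$$\mathcal L_b(y)=\int_0^b\Lambda(t,y(t),\D y(t))dt.$$

\begin{theorem}\label{thmL}
Let $0<\alpha<1$ and let $\Lambda$ be $C^1$ in $(u,v)$. Suppose that for each $n\geq1$ there is $f_n\in L_1[0,1]$ with $|\Lambda|+|\Lambda_u|+|\Lambda_v|\leq f_n(t)$ for $|u|,|v|\leq n$. Then there is a countable union $Z$ of $\alpha$-Beurling--Carleson sets such that the following holds for $b\in(0,1]\setminus Z$. If $y$ minimizes $\mathcal L_b$ among the functions in $\F_b$ with the same two end values, then the first variation at $y$ vanishes for all $\eta\in\F_b$ with $\eta(0)=0$, whatever the value of $\eta(b)$.

In particular, if $b\notin Z$ and $\mathcal L_b$ is strictly convex on $\{y\in\F_b:y(0)=y_0\}$, then the problem with $y(0)=y_0$, $y(b)=y_b$ is solvable in $\F_b$ for at most one value of $y_b$.
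\end{theorem}

\begin{proof}
Let $Z$ be the union of the sets $K_f$ with $f=n(f_n+I_{1^-}^\alpha f_n)$, $n\geq1$. By dominated convergence and Fubini's theorem, the first variation in the direction $\eta=I_{0^+}^\alpha\phi$, $\phi\in C[0,b]$, is $\int_0^b(\Lambda_v+I_{b^-}^\alpha\Lambda_u)\phi\,dt$. It vanishes whenever $\int_0^b(b-t)^{\alpha-1}\phi\,dt=0$. This gives the analogue of \cite[Theorem 3.3]{Ferreira},
$$\Lambda_v+I_{b^-}^\alpha\Lambda_u=k(b-t)^{\alpha-1}\quad\text{a.e. on }(0,b),\quad k\in\mathbb R.$$
If $k\neq0$, choosing $n\geq\max\{\|y\|_\infty,\|\D y\|_\infty,1/|k|\}$ shows that $b\in Z$. So $k=0$, which is the first assertion. The second follows because a strictly convex functional has at most one stationary point.
\end{proof}

We turn to $P(w)$. For a finite positive Borel measure $\nu$ on $[0,1]$ let
\begin{equation}\label{Phi}
U_\nu(t)=\Big(\int(b-t)_+^{2\alpha-2}d\nu(b)\Big)^{1/2},\qquad\Phi(\nu)=\int_0^1U_\nu(t)dt.
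\end{equation}
For compact $K\subset[0,1]$, let $\Cp(K)$ be the supremum of $\Phi(\nu)$ over the probability measures on $K$, with $\Cp(\emptyset)=0$. Then $\Phi(\nu)\leq\Cp(K)\nu(K)^{1/2}$ for every $\nu$ on $K$. The set function $\Cp$ is monotone and finitely subadditive, and $\Cp(\{b\})=b^\alpha/\alpha$. In particular, adding $0$ and $1$ to $K$ does not affect its finiteness. By the Cauchy--Schwarz inequality and Fubini's theorem, every weight satisfies
\begin{equation}\label{dual}
\Phi(\nu)^2\leq\|w\|_1\int G_w\,d\nu,\qquad\text{hence}\qquad\Cp(K)^2\leq\|w\|_1\sup_KG_w.
\end{equation}

\begin{theorem}[The best weight]\label{thmbest}
Let $0<\alpha<1$ and let $K\subset[0,1]$ be a compact null set containing $1$. Every weight with $\|w\|_1=1$ satisfies
$$\inf_{b\in K\setminus\{0\}}m_w(b)\leq\frac{\Gamma(\alpha)^2}{\Cp(K)^2}.$$
If $\Cp(K)<\infty$, equality holds for exactly one such weight, up to null sets. It has the form $U_\nu/\Cp(K)$ for a probability measure $\nu$ on $K$.
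\end{theorem}

\begin{proof}
The inequality follows from \eqref{dual} and Lemma \ref{value}. Let $\Cp(K)<\infty$, and choose finite sets $K_1\subset K_2\subset\dots\subset K$ containing $1$ whose union is dense in $K$. On the simplex of probability measures on $K_n$ the function $\Phi$ is continuous, so it has a maximizer $\nu_n$. Put $w_n=U_{\nu_n}$. For $b\in K_n$ and $\varepsilon>0$ we have $\Phi(\nu_n+\varepsilon\delta_b)\leq\sqrt{1+\varepsilon}\,\Phi(\nu_n)$, whence
$$\int_0^b\frac{\sqrt{w_n(t)^2+\varepsilon(b-t)^{2\alpha-2}}-w_n(t)}{\varepsilon}dt\leq\frac{\Phi(\nu_n)}2.$$
Monotone convergence as $\varepsilon\downarrow0$ gives $G_{w_n}(b)\leq\Phi(\nu_n)\leq\Cp(K)$.

Along a subsequence, $\nu_n$ converges weakly to a probability measure $\nu$ on $K$. Put $W=U_\nu$. For $t\notin K$ the kernel in \eqref{Phi} is continuous in $b\in K$, so $w_n\to W$ a.e. By Fatou's lemma $G_W\leq\Cp(K)$ on $\bigcup K_n$. In particular $G_W(1)<\infty$, so $W>0$ a.e. By lower semicontinuity, $G_W\leq\Cp(K)$ on $K$. Since $\|W\|_1\leq\Cp(K)$, \eqref{dual} forces
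$$\|W\|_1=\Phi(\nu)=\sup_KG_W=\Cp(K).$$
Thus $W/\Cp(K)$ gives equality. Any weight $w$ which gives equality also gives equality in the first inequality of \eqref{dual} for this $\nu$, so it is proportional to $U_\nu$.
\end{proof}

\begin{remark}
For $K=\{1\}$ the only choice is $\nu=\delta_1$. So $\alpha(1-t)^{\alpha-1}$ is the unique weight of integral one that maximizes $m_w(1)$.
\end{remark}

For the rest of this section $\alpha\leq\frac12$, and for $0<r\leq1$ we put
$$\varphi(r)=r^{2\alpha-1}\quad\text{if }\alpha<\tfrac12,\qquad\varphi(r)=\log(e/r)\quad\text{if }\alpha=\tfrac12.$$
Note that $\varphi$ decreases, $r\varphi(r)$ increases, and $r^{2\alpha-1}+\int_r^1s^{2\alpha-2}ds\lesssim\varphi(r)$. The following lower bound is the main restriction on $P(w)$.

\begin{lemma}\label{lower}
Let $0<\alpha\leq\frac12$ and let $K\subset[0,1]$ be compact with $0,1\in K$ and $\Cp(K)<\infty$. Then $|K|=0$, and the gaps of $K$ satisfy
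$$\sum_J|J|\varphi(|J|)\leq6\,\Cp(K)^2.$$
\end{lemma}

\begin{proof}
First let $K$ be finite, with gaps of lengths $\ell_j$ and right end points $b_j$.

If $\alpha<\frac12$, take $\nu=\sum\ell_j^{2\alpha}\delta_{b_j}$ and call its mass $H$. On the $j$th gap $U_\nu\geq\ell_j^\alpha(b_j-t)^{\alpha-1}$. So $H/\alpha\leq\Phi(\nu)\leq\Cp(K)\sqrt H$, and $H\leq\alpha^2\Cp(K)^2$.

If $\alpha=\frac12$, take $\nu=\sum\ell_j\log(1/\ell_j)\delta_{b_j}$ and again call its mass $H$. Let $\ell(t)$ be the length of the gap containing $t$, so that $H=\int_0^1\log(1/\ell(t))dt$. We have
$$U_\nu(t)^2=\frac12\int_0^\infty\nu((t,t+2r])\frac{dr}{r^2}.$$
Call $r\in(\ell(t),1)$ \emph{good} for $t$ if $t+r\leq1$ and every gap meeting $(t,t+r)$ has length at most $r$, and \emph{bad} otherwise. Let $\beta(t)$ be the integral of $dr/r$ over the bad values, and let $N(r)$ be the number of gaps longer than $r$. If $r$ is bad for $t$, then $t$ lies at most $r$ to the left of $1$ or of the left end point of such a gap. Therefore
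$$\int_0^1\beta(t)dt\leq\int_0^1r(1+N(r))\frac{dr}r=2.$$
If $r$ is good, the gaps meeting $(t,t+r)$ have total length at least $r$ and end in $(t,t+2r]$. So $\nu((t,t+2r])\geq r\log(1/r)$. In the variable $x=\log(1/r)>0$ the good values fill a set of measure $\log(1/\ell(t))-\beta(t)$, and hence
$$U_\nu(t)^2\geq\frac12\int_{\text{good}}x\,dx\geq\frac14\big(\log(1/\ell(t))-\beta(t)\big)^2.$$
It follows that $(H-2)/2\leq\Phi(\nu)\leq\Cp(K)\sqrt H$, which gives $H\leq4\Cp(K)^2+4$. Since $\Cp(K)\geq\Cp(\{1\})=2$, we get $\sum\ell_j\varphi(\ell_j)=H+1\leq6\Cp(K)^2$.

For general $K$, apply this to the subset formed by $0$, $1$ and the end points of finitely many gaps. Finally, suppose $|K|>0$. Choose $n-1$ points of $K$ which divide it into $n$ parts of equal measure. With $0$ and $1$ they form a set with $n$ gaps of length at least $|K|/n$. So $|K|\varphi(|K|/n)\leq6\Cp(K)^2$ for all $n$, which is impossible.
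\end{proof}

\begin{theorem}\label{thmP}
Let $0<\alpha\leq\frac12$ and $E\subset(0,1]$. The following are equivalent.
\begin{enumerate}
\item[(i)] $E=P(w)$ for some weight $w$.
\item[(ii)] $E$ is a countable union of compact sets $K$ with $\Cp(K)<\infty$.
\item[(iii)] $E$ is a countable union of compact sets, and there are open sets $O_n\subset\mathbb R$ containing $E$ such that, with $\rho_n(b)=\min\{1,d(b,\mathbb R\setminus O_n)\}$,
$$\sum_{n\geq0}2^n|O_n|<\infty\quad\text{and}\quad\sum_{n\geq0}2^{-n}\varphi(\rho_n(b))<\infty\ \text{ for every }b\in E.$$
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{value}, $P(w)$ is the union of the compact sets $\{b\in[1/n,1]:G_w(b)\leq n\}$. So (i) implies (ii) by \eqref{dual}, and then $|E|=0$ by Lemma \ref{lower}.

\emph{(i) implies (iii).} Let $A_n=\{t\in[0,1]:w(t)>2^n\}$, so that $\sum2^n|A_n|\leq2\|w\|_1$. Let $O_n$ be the union of an open set of measure at most $4^{-n}$ containing $E$ and of all open intervals $I$ with $|I\cap A_n|>|I|/8$. A finite family of intervals has a subfamily with the same union and overlap at most two. Hence $|O_n|\leq4^{-n}+16|A_n|$, and the first series converges.

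Let $b\in E$ and $\rho_n(b)<r\leq b$. The interval $(b-r,b+r)$ is not contained in $O_n$, so it meets $A_n$ in measure at most $r/4$. Thus at least half of $(b-r,b-r/2)$ lies outside $A_n$. Summing over $r=2^{-j}b$, $j\geq0$, we get
$$\int_{(0,b)\setminus A_n}(b-t)^{2\alpha-2}dt\geq\frac14\sum_{2^{-j}b>\rho_n(b)}(2^{-j}b)^{2\alpha-1}\geq\frac{\varphi(\rho_n(b))-\varphi(b)}8.$$
The last inequality is trivial if $\rho_n(b)\geq b$. Otherwise, keep the last term when $\alpha<\frac12$, and count the terms when $\alpha=\frac12$. Since $\sum_n2^{-n}\mathbf 1_{\{w\leq2^n\}}\leq2/w$, the second series is at most $16G_w(b)+2\varphi(b)$.

\emph{(iii) implies (ii).} Put $w=1+\sum2^n\mathbf 1_{O_n}$. For a.e. $t$ there is a first $n$ with $t\notin O_n$, and then $w(t)\geq2^{n-1}$. So for $b\in E$
$$G_w(b)\leq\sum_n2^{1-n}\int_{\rho_n(b)}^1r^{2\alpha-2}dr\lesssim\sum_n2^{-n}\varphi(\rho_n(b))<\infty.$$
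Intersecting the compact pieces of $E$ with the sets $\{G_w\leq n\}$ gives (ii).

\emph{(ii) implies (i).} The compact sets in (ii) are null, hence totally disconnected. A relatively open subset of such a set is a countable disjoint union of compact sets. We may therefore write $E=\bigcup_{i\geq1}K_i$ with pairwise disjoint, possibly empty, compact sets such that $\Cp(K_i)<\infty$. If $K_i=\emptyset$ let $u_i=0$. Otherwise take the function $U_\nu$ which Theorem \ref{thmbest} gives for $K_i\cup\{1\}$, and let $u_i$ be its product with the indicator of $[0,\max K_i)$. Then $u_i\in L_1$, $u_i\leq d(\cdot,K_i)^{\alpha-1}$, and $G_{1+cu_i}$ is finite on $K_i$ for every $c>0$.

Choose $r_n\downarrow0$ with $r_1<\frac12$ and $4r_n<d(K_i,K_j)$ for $i<j\leq n+1$. Since $\alpha\leq\frac12$, there is a decreasing sequence $\varepsilon_n\in(0,r_n)$ with
$$\int_{\varepsilon_n}^{r_n}r^{2\alpha-2}dr\geq n\,(2+r_n^{\alpha-1}).$$
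Put $w=1+\sum c_iu_i$, where $0<c_i\leq2^{-i}$ and $c_i\|u_i\|_1\leq2^{-i}\varepsilon_i$. This is a weight with $E\subset P(w)$. It remains to show that $P(w)$ has no other points.

Suppose that $b\geq2r_n$ and $d(b,K_i)\geq2r_n$ for all $i\leq n$. On $(b-r_n,b)$ we have $\sum_{i\leq n}c_iu_i\leq r_n^{\alpha-1}$. Also $\sum_{i>n}c_iu_i\leq1$ outside a set of measure at most $\varepsilon_n$. As $r^{2\alpha-2}$ decreases,
$$G_w(b)\geq\frac1{2+r_n^{\alpha-1}}\int_{\varepsilon_n}^{r_n}r^{2\alpha-2}dr\geq n.$$
So if $b\in P(w)$, then for every large $n$ there is $i_n\leq n$ with $d(b,K_{i_n})<2r_n$. Then $d(K_{i_n},K_{i_{n+1}})<4r_n$, which forces $i_{n+1}=i_n$. Hence $i_n$ is eventually equal to some $i$, and $b\in K_i$.
\end{proof}

\begin{corollary}\label{cor}
Let $w$ be a weight.
\begin{enumerate}
\item[(a)] For every $0<\alpha<1$, $\dim_PS(w)\leq\alpha$.
\item[(b)] For $0<\alpha\leq\frac12$, $|P(w)|=0$ and $\dim_PP(w)\leq2\alpha$.
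\item[(c)] Let $0<\alpha\leq\frac12$ and $w\geq1$. Let $\Lambda$ be continuous in $(u,v)$ with $|\Lambda|\leq w(t)(1+v^2)+Cu^2$. For every $b\in(0,1]\setminus P(w)$, the infimum of $\mathcal L_b$ over $y\in\F_b$ with $y(0)=y_0$, $y(b)=y_b$ does not depend on $y_b$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorems \ref{thmS} and \ref{thmP}, Lemma \ref{lower} and Proposition \ref{BC}. For (c), choose $\eta_n\in\F_b$ with $\eta_n(0)=0$, $\eta_n(b)=1$ and $\int_0^bw(\D\eta_n)^2\leq4^{-n}$. Then $\psi=\sum|\D\eta_n|$ satisfies $\int_0^bw\psi^2<\infty$, and $\sum|\eta_n|\leq I_{0^+}^\alpha\psi\in L_2[0,b]$. By dominated convergence, $\mathcal L_b(y+s\eta_n)\to\mathcal L_b(y)$ for all $y\in\F_b$ and $s\in\mathbb R$, while $y+s\eta_n$ has terminal value $y(b)+s$.
\end{proof}

Finally we determine exactly what the lengths of the gaps say about the finiteness of $\Cp(K)$. Let $\ell_1\geq\ell_2\geq\dots>0$ have sum $1$, and put $\tau_j=\sum_{i\geq j}\ell_i$. An \emph{arrangement} of $(\ell_j)$ is a compact set $K\subset[0,1]$ containing $0$ and $1$ whose gaps have these lengths. It is necessarily null.

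The \emph{Cantor arrangement} is defined as follows. Regard $2j$ and $2j+1$ as the children of $j$, and say that $j$ has generation $m$ if $2^m\leq j<2^{m+1}$. Starting from $T_1=[0,1]$, split the closed interval $T_j$, from left to right, into $T_{2j}$, an open interval $J_j$ of length $\ell_j$, and $T_{2j+1}$. Here $|T_j|$ is the sum of the $\ell_i$ over $j$ and its descendants. The arrangement is $[0,1]\setminus\bigcup J_j$. It carries a probability measure $\mu$ with $\mu(T_j)=2^{-m}$ in generation $m$.

\begin{theorem}\label{thmgaps}
Let $0<\alpha\leq\frac12$ and let $(\ell_j)$ be as above.
\begin{enumerate}
\item[(a)] Some arrangement has $\Cp(K)<\infty$ if and only if $\sum\ell_j\varphi(\ell_j)<\infty$.
\item[(b)] Every arrangement has $\Cp(K)<\infty$ if and only if
\begin{equation}\label{every}
\sum_{j\geq1}\frac{\ell_j^\alpha}{\sqrt j}<\infty\quad(\alpha<\tfrac12),\qquad\sum_{j\geq2}\frac{\sqrt{\tau_j}}{j\sqrt{\log j}}<\infty\quad(\alpha=\tfrac12).
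\end{equation}
If \eqref{every} fails and $K$ is the Cantor arrangement, then no weight satisfies $K\setminus\{0\}\subset P(w)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Necessity is Lemma \ref{lower}. For sufficiency take $K=\{0\}\cup\{\tau_j:j\geq1\}$ and
\begin{equation}\label{mono}
w(t)=\varphi(\ell_j)\Big(\frac{\ell_j}{\tau_j-t}\Big)^{1-\alpha},\quad\tau_{j+1}<t<\tau_j.
\end{equation}
Then $\|w\|_1=\alpha^{-1}\sum\ell_j\varphi(\ell_j)$, and $w\geq\varphi(\ell_j)$ a.e. on $(0,\tau_j)$. Hence
$$G_w(\tau_j)\leq\frac1{\varphi(\ell_j)}\Big(\frac{\ell_j^{2\alpha-1}}\alpha+\int_{\ell_j}^1r^{2\alpha-2}dr\Big)\lesssim1,$$
and \eqref{dual} gives $\Cp(K)^2\lesssim\sum\ell_j\varphi(\ell_j)$.

(b) Put $\lambda_m=\ell_{2^m}$ and $n_k=2^{2^k}$. By Cauchy's condensation test, applied twice when $\alpha=\frac12$, \eqref{every} is equivalent to
\begin{equation}\label{cond}
\sum_m2^{m/2}\lambda_m^\alpha<\infty\quad(\alpha<\tfrac12),\qquad\sum_k2^{k/2}\sqrt{\tau_{n_k}}<\infty\quad(\alpha=\tfrac12).
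\end{equation}

Let $\nu$ be a probability measure on an arrangement $K$, and let $1=r_0>r_1>\cdots$ tend to $0$. The part of $U_\nu(t)^2$ which comes from $r_{k+1}<b-t\leq r_k$ has integral $\lesssim\varphi(r_{k+1})$. It vanishes unless $(t,t+r_k]$ meets $K$, that is, outside a set of measure $\sum_j\min\{\ell_j,r_k\}$. Subadditivity of the square root and the Cauchy--Schwarz inequality give
$$\Cp(K)\lesssim\sum_{k\geq0}\Big(\varphi(r_{k+1})\sum_j\min\{\ell_j,r_k\}\Big)^{1/2}.$$
If $\alpha<\frac12$, take $r_k=2^{-k}$ and group the $j$ by generation. Summing two geometric series, we get
$$\Cp(K)\lesssim\sum_m2^{m/2}\sum_kr_k^{\alpha-1/2}\min\{\lambda_m,r_k\}^{1/2}\lesssim\sum_m2^{m/2}\lambda_m^\alpha.$$
If $\alpha=\frac12$, take $r_k=n_k^{-2}$ for $k\geq1$. Then $\varphi(r_{k+1})\lesssim2^k$ and $\sum_j\min\{\ell_j,r_k\}\leq n_k^{-1}+\tau_{n_k}$, so $\Cp(K)\lesssim1+\sum_k2^{k/2}\sqrt{\tau_{n_k}}$. Thus \eqref{cond} is sufficient.

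Now suppose that \eqref{cond} fails and let $K$ be the Cantor arrangement. If $G_w$ were finite on $K$, then by lower semicontinuity and Baire's theorem it would be bounded on $K\cap T$ for one of the intervals $T=T_j$. Let $n$ be its generation and let $\nu=\mu|_T$. By \eqref{dual}, both remaining assertions follow once we show that $\Phi(\nu)=\infty$ for every such $T$. From here on, constants may depend on $n$.

Put $\theta_m=\sum_{i\geq m}2^i\lambda_i$. These numbers are finite and decrease to $0$. We have $\theta_m\geq\tau_{2^m}$, and the intervals $T_j$ of generation $m$ have length at most $2^{-m}\theta_m$. For $m>n$, the interval $T$ contains $2^{m-1-n}$ gaps of generation $m-1$, each of length at least $\lambda_m$. We shall use that if $x_k\downarrow0$ and $y_{k+1}\geq qy_k>0$ with $q>1$, then
\begin{equation}\label{abel}
\sum_{k\geq k_0}x_ky_k=\sum_{i\geq k_0}(x_i-x_{i+1})\sum_{k=k_0}^iy_k\leq\frac q{q-1}\sum_{i\geq k_0}(x_i-x_{i+1})y_i.
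\end{equation}

\emph{The case $\alpha<\frac12$.} Let $J_j\subset T$ have generation $m-1$, and let $t\in J_j$ be within $\lambda_m$ of its right end point. All of $T_{2j+1}$ lies to the right of $t$, within distance $2^{1-m}\theta_m$. So $U_\nu(t)\geq2^{-m/2}(2^{1-m}\theta_m)^{\alpha-1}$. Since $2^m\lambda_m=\theta_m-\theta_{m+1}$, we obtain, using \eqref{abel} in the third step,
\begin{align*}
\Phi(\nu)&\gtrsim\sum_{m>n}2^{m(1/2-\alpha)}(\theta_m-\theta_{m+1})\theta_m^{\alpha-1}\geq\sum_{m>n}2^{m(1/2-\alpha)}(\theta_m^\alpha-\theta_{m+1}^\alpha)\\
&\gtrsim\sum_{m>n}2^{m(1/2-\alpha)}\theta_m^\alpha\geq\sum_{m>n}2^{m/2}\lambda_m^\alpha=\infty.
\end{align*}

\emph{The case $\alpha=\frac12$.} Consider a gap of generation $m-1$ in $T$. For $n\leq i\leq m-2$ put $e_i=1$ if the gap lies in the left child of the interval of generation $i$ containing it, and $e_i=0$ otherwise. When $e_i=1$, the right child has mass $2^{-i-1}$ and lies within distance $2^{-i}\theta_i$ of each point of the gap. These right children are disjoint, so on the gap
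$$U_\nu^2\geq\frac12\sum_{i=n}^{m-2}\frac{e_i}{\theta_i}.$$
Each pattern $(e_i)$ occurs exactly once. Pairing $(e_i)$ with $(1-e_i)$, we see that $U_\nu^2\geq\frac14\sum_{i=n}^{m-2}\theta_i^{-1}$ on at least half of these gaps. Hence
$$\Phi(\nu)\gtrsim\sum_{m\geq n+2}(\theta_m-\theta_{m+1})\Big(\sum_{i=n}^{m-2}\frac1{\theta_i}\Big)^{1/2}.$$
Put $x_k=\theta_{2^k}$ and $a_k=2^{k/2}\sqrt{x_k}$, and fix $k_0$ with $2^{k_0-1}\geq n+2$. For $k\geq k_0$ and $2^k\leq m<2^{k+1}$, the inner sum is at least $2^{k-2}/x_{k-1}$. By \eqref{abel},
$$\Phi(\nu)\gtrsim\sum_{k\geq k_0}(x_k-x_{k+1})\frac{2^{k/2}}{\sqrt{x_{k-1}}}\gtrsim\sum_{k\geq k_0}\frac{2^{k/2}x_k}{\sqrt{x_{k-1}}}\gtrsim\sum_{k\geq k_0}\frac{a_k^2}{a_{k-1}}.$$
Because $a_k^2/a_{k-1}\geq2a_k-a_{k-1}$, the sum of the last series up to $k=M$ is at least $\sum_{k=k_0}^Ma_k-a_{k_0-1}$. This tends to infinity, since $a_k\geq2^{k/2}\sqrt{\tau_{n_k}}$.
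\end{proof}

\section{Examples}\label{sect4}

The first example measures the cost of serving finitely many terminal times.

\begin{example}
Let $0<\alpha\leq\frac12$ and $K=\{0,1/N,2/N,\dots,1\}$. Lemma \ref{lower} gives $\Cp(K)^2\geq\varphi(1/N)/6$. The weight \eqref{mono}, formed with $N$ equal gaps, gives $\Cp(K)^2\lesssim\varphi(1/N)$. By Theorem \ref{thmbest}, up to factors depending only on $\alpha$,
$$\max_{\|w\|_1=1}\ \min_{1\leq j\leq N}m_w(j/N)\asymp\begin{cases}N^{2\alpha-1},&\alpha<\frac12,\\ 1/\log(eN),&\alpha=\frac12.\end{cases}$$
For $\alpha>\frac12$ there is no decay, since $w=1$ gives $m_w(b)\geq(2\alpha-1)\Gamma(\alpha)^2$ for all $b$.
\end{example}

Next we show that the dimension bounds of Corollary \ref{cor} are attained.

\begin{example}\label{exdim}
Let $0<\gamma\leq1$ and $\sigma>1$, and let $K$ be the Cantor arrangement of
$$\ell_j=c\,\big(j\log^\sigma(j+1)\big)^{-1/\gamma},$$
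where $c$ makes the sum equal to $1$. An interval $I$ with $\ell_{2^{m+1}}\leq|I|<\ell_{2^m}$ meets at most one $T_j$ of generation $m$. So $\mu(I)\leq2^{-m}\leq C_s|I|^s$ for every $s<\gamma$. By the mass distribution principle \cite{Falconer}, $K$ has Hausdorff dimension at least $\gamma$.

Take $\gamma=\alpha$, where $0<\alpha<1$. Then $\sum\ell_j^\alpha<\infty$, and Theorem \ref{thmS} gives a weight with $K\setminus\{0\}\subset S(w)$. The Hausdorff and packing dimensions of $S(w)$ are both equal to $\alpha$.

Take instead $\gamma=2\alpha\leq1$. The terms of the series in \eqref{every} are comparable to $1/(j\log^{\sigma/2}j)$; for $\alpha=\frac12$ this uses $\tau_j\asymp\log^{1-\sigma}j$. So for $\sigma>2$, Theorems \ref{thmgaps} and \ref{thmP} give a weight with $P(w)=K\setminus\{0\}$, a set whose Hausdorff and packing dimensions are $2\alpha$.

If $\gamma=2\alpha<1$ and $1<\sigma\leq2$, no weight makes $m_w$ positive on all of $K\setminus\{0\}$. Yet $\sum\ell_j^{2\alpha}<\infty$, so after the same gaps are placed in increasing order, one weight keeps $m_w$ bounded away from zero on the new set.
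\end{example}

\begin{example}
Let $K$ be the middle-third Cantor set and $\gamma=\log2/\log3$. It is the Cantor arrangement of a sequence with $\ell_j\asymp j^{-1/\gamma}$, so it is an $\alpha$-Beurling--Carleson set exactly when $\alpha>\gamma$. If countably many such sets cover $K\setminus\{0\}$, then by Baire's theorem one of them contains a scaled copy of $K$, and again $\alpha>\gamma$. Theorems \ref{thmS} and \ref{thmgaps}, with the constant weight when $\alpha>\frac12$, now give three ranges.
\begin{itemize}
\item If $\gamma<\alpha<1$, one weight makes \eqref{prob} solvable in $\F_b$ for all $b\in K\setminus\{0\}$.
\item If $\gamma/2<\alpha\leq\gamma$, no weight does this, but some weight keeps all these infima positive.
\item If $\alpha\leq\gamma/2$, every weight has $m_w(b)=0$ for some $b\in K\setminus\{0\}$.
\end{itemize}
\end{example}

\begin{example}
Let $E=\mathbb Q\cap(0,1]$. For $\alpha\leq\frac12$, Theorem \ref{thmP} gives a weight for which the infimum in \eqref{prob} is positive precisely when $b$ is rational. By Theorem \ref{thmS}, for no $\alpha<1$ is there a weight for which it is attained at every rational $b$.
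\end{example}

\end{document}
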